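# Minimax limits of selective inference for ℓ₀-estimated calcium spikes

Claude

*Autonomous unpublished manuscript*

**Summary.** Chen, Jewell and Witten (2021) gave a selective test and a selective confidence interval for a spike found by ℓ₀-penalized deconvolution. We determine how far these can be improved in the worst case over nonnegative spike trains, with the decay rate and the noise variance $\sigma^2$ known.

First, fix the decay rate and the window size $h$, and suppose that the window contains no other spike, which is automatic for $h=1$. Let the tested time and $\lambda/\sigma^2$ tend to infinity, where $\lambda$ is the penalty. Against spikes of at least $\rho<1$ times a threshold set by $\lambda$, the best worst-case conditional power of any level-$\alpha$ selective test tends to $\alpha^{1-\rho}$. Their test attains this limit. For $\alpha\le1/3$, the smallest possible maximal width of a selective interval is asymptotic to $1-\log(1-\alpha)/\log\alpha$ times the threshold.

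Second, allow other spikes in the window. For fixed decay, $\alpha\le 1/3$, $2\lambda\ge\sigma^2$, and $h$ exceeding a constant multiple of $\log(8\lambda/\sigma^2)$, the minimax expected length of intervals with *exact* selective coverage is of order $h\sqrt\lambda$. A closed-form conservative interval has length of order $\sqrt\lambda$.

*Keywords:* Calcium imaging; Changepoint detection; Confidence intervals; Minimax testing; Selective inference

## 1. Introduction

Calcium imaging records a neuron's spikes indirectly, through a fluorescence signal that rises at each spike and then decays. A standard model is

$$Y_t=c_t+\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\qquad c_1\ge0,\qquad \Delta_tc:=c_{t+1}-\gamma c_t\ge0, \tag{1}$$

for a trace of length $T$, with $\gamma\in(0,1)$ and $\sigma$ known. Jewell and Witten (2018) and Jewell and others (2020) estimate the calcium by minimizing

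$$Q(v;y)=\tfrac12\|y-v\|^2+\lambda\,\#\{t:\Delta_tv\ne0\}\quad\text{over } v\in[0,\infty)^T. \tag{2}$$

Let $\mathcal M(y)$ be the set of times at which some minimizer jumps. Chen, Jewell and Witten (2021), henceforth CJW, test for an increase in calcium at $\tau\in\mathcal M(y)$. They use a contrast $\nu^\top Y$ that compares $h$ frames on each side of $\tau$. Following Lee and others (2016) and Jewell and others (2022), they condition on the selection of $\tau$ and on the part of the data orthogonal to $\nu$. The second conditioning is for tractability, and their inference makes no use of the sign constraints in (1). One might therefore hope to do much better.

Earlier work does not settle this. The optimality theory of Fithian and others (2014) concerns unbiased selective tests. Carrington and Fearnhead (2023) gain power for changes in mean by conditioning on less, but do not identify the best attainable power.

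For intervals, Kivaranovic and Leeb (2021) prove that the equal-tailed truncated-normal interval has infinite expected length when the truncation set is bounded on one side, as it is for CJW. Hoff and Tokdar (2025) prove infinite expected length for every exact interval for the mean of a winning normal population. Both arguments let the parameter tend to $-\infty$, which (1) forbids.

In this paper, we show that the CJW test is asymptotically minimax for an isolated spike, with $\gamma$ and $h$ fixed, among all selective tests. We also find the sharp constant for interval width. The least favorable configuration is simple. The work lies in showing that no other nonnegative spike train is worse, uniformly in $T$. When spikes need not be isolated, we show that exact coverage costs a factor of order $h$ in worst-case expected length, for large $h$.

Section 2 defines the procedures being compared. Section 3 treats tests, Section 4 treats intervals, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

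Throughout, $\|\cdot\|$ is the Euclidean norm, $x_+=\max(x,0)$ coordinatewise, $\bar\Phi$ is the standard normal upper tail, and $\Pi_\nu^\perp$ projects onto the orthogonal complement of $\nu$.

## 2. Selective procedures for an estimated spike

### 2.1 The parameter of interest

Fix $\tau$ with $h\le\tau\le T-h$, and put $g_t=\gamma^{t-\tau-1}$. For a block $J$ of consecutive times, define its weight and its level by

$$W_J=\sum_{t\in J}g_t^2,\qquad \bar y_J=W_J^{-1}\sum_{t\in J}g_ty_t .$$

Let $A_n=\{\tau-n+1,\dots,\tau\}$ and $B_n=\{\tau+1,\dots,\tau+n\}$. The CJW contrast is $\nu^\top y=\bar y_{B_h}-\bar y_{A_h}$. It satisfies $1-\gamma^2\le\|\nu\|^2\le1+\gamma^2$. Moreover, $\nu^\top y$ is a positive combination of the jumps $\Delta_ty$ with $|t-\tau|<h$, and the coefficient at $\tau$ is one.

The target is $\theta=\nu^\top c$. Let $\mathcal K$ be the set of $c$ allowed by (1), that is, those for which $c_t/g_t$ is nonnegative and nondecreasing. Let

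$$\mathcal K_h=\{c\in\mathcal K:\Delta_tc=0\text{ for }0<|t-\tau|<h\}.$$

This is CJW's Assumption 1, under which $\theta=\Delta_\tau c$. Spikes outside the window are unrestricted, and $\mathcal K_1=\mathcal K$.

### 2.2 Selective tests and intervals

Inference is reported on the event

$$\mathcal E=\{\tau\in\mathcal M(Y),\ \nu^\top Y>0\}.$$

A *level-$\alpha$ selective test* rejects with probability at most $\alpha$ given $\mathcal E$, for every $c\in\mathcal K$ with $\theta=0$. An interval $I$ is *valid* on a parameter set if $\mathbb P_c(\theta\in I\mid\mathcal E)\ge1-\alpha$ there, and *exact* if equality holds throughout. Procedures may use the whole trace and auxiliary randomness.

To describe the CJW procedure, let

$$\mathcal S=\{\phi:\tau\in\mathcal M(\Pi_\nu^\perp y+\phi\nu/\|\nu\|^2)\}.$$

Let $F_\theta$ be the distribution function of $\mathcal N(\theta,\sigma^2\|\nu\|^2)$ truncated to $\mathcal S\cap(0,\infty)$. It is the conditional distribution function of $\nu^\top Y$ given $\mathcal E$ and $\Pi_\nu^\perp Y$, and it decreases in $\theta$ (CJW, Propositions 1 and 6 and their proofs). Define $\hat\theta_\alpha$ by $1-F_{\hat\theta_\alpha}(\nu^\top y)=\alpha$, so that $\mathbb P_c(\hat\theta_\alpha>\theta\mid\mathcal E)=\alpha$. The CJW test rejects when $\hat\theta_\alpha\ge0$, and the CJW interval is $[\hat\theta_{\alpha/2},\hat\theta_{1-\alpha/2}]$.

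## 3. The best attainable conditional power

We measure spikes relative to the threshold

$$\theta_*=\sqrt{2\lambda}\,\|\nu\|.$$

All limits are taken in the regime

$$\gamma,h,\alpha\text{ fixed},\qquad \lambda/\sigma^2\to\infty,\qquad\tau\to\infty,\qquad T\ge\tau+h\text{ arbitrary}. \tag{3}$$

No relation between the rates is required. Our first result limits how unlikely the surrounding spikes can make selection.

**Proposition 1.** *Under (3), uniformly over $c\in\mathcal K_h$,*

$$\mathbb P_c(\mathcal E)\ge\exp\Big[-\frac{\lambda}{\sigma^2}\big\{(1-\theta/\theta_*)_+^2+o(1)\big\}\Big].$$

The proof moves fluorescence from the frames just before $\tau$ to those just after it, pooling frames as in isotonic regression (Ayer and others, 1955). This raises the cost of fits that do not jump at $\tau$, while the best fit that does jump is almost no worse off. Because the true spikes are nonnegative, the loss in log likelihood is no larger than the rise in cost, up to the factor $\sigma^{-2}$. The same operation identifies what the data typically look like given $\mathcal E$, which leads to our main result.

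**Proposition 2.** *Fix $\rho>0$ and $\alpha\in(0,1)$. Under (3),*

$$\sup_{\text{level-}\alpha\text{ selective tests}}\ \ \inf_{c\in\mathcal K_h:\ \theta\ge\rho\theta_*}\mathbb P_c(\text{reject}\mid\mathcal E)\ \longrightarrow\ \alpha^{(1-\rho)_+}.$$

*The worst-case conditional power of the CJW test has the same limit.*

Thus neither weaker conditioning nor use of the sign constraints improves the limiting worst-case power. At $\alpha=0.05$, that power is about $0.22$ for a spike of half the threshold, and power $0.8$ requires about $0.93\,\theta_*$. If $\lambda=\sigma^2\log T$, then $\theta_*=\sigma\|\nu\|\sqrt{2\log T}$, which is also the first-order threshold of a Bonferroni correction over all frames.

## 4. The shortest selective confidence intervals

### 4.1 An isolated spike

The *width* of an interval procedure is the supremum of its length over the data.

**Proposition 3.** *Let $0<\alpha\le1/3$. Under (3), the infimum of the widths of intervals valid on $\mathcal K_h$ is*

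$$\Big\{1-\frac{\log(1-\alpha)}{\log\alpha}+o(1)\Big\}\,\theta_*.$$

At $\alpha=0.05$ the constant is about $0.983$. In particular, the width cannot tend to zero as $\sigma\to0$ with $\lambda$ fixed.

### 4.2 Arbitrary spike trains and exact coverage

The CJW interval is exact on all of $\mathcal K$, and remains so after intersection with $[0,\infty)$. Write

$$\mathcal L(I)=\sup_{c\in\mathcal K}\mathbb E_c(\text{length of }I\mid\mathcal E).$$

The following result is non-asymptotic.

**Proposition 4.** *Let $0<\alpha\le1/3$ and $2\lambda\ge\sigma^2$. There are positive constants $k,C,h_0$, depending only on $\gamma$ and $\alpha$, such that:*

*(i) The interval $\nu^\top Y\pm\|\nu\|\{18\lambda+2\sigma^2\log(8/\alpha)\}^{1/2}$ is valid on $\mathcal K$. Its length is at most $C\sqrt\lambda$.*

*(ii) If $h\ge h_0\log(8\lambda/\sigma^2)$, every interval that is exact on $\mathcal K$ has $\mathcal L(I)\ge kh\sqrt\lambda$. So does every interval with coverage at least $1-\alpha$ given $\mathcal E$ and $\Pi_\nu^\perp Y$.*

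*(iii) The CJW interval intersected with $[0,\infty)$ has $\mathcal L(I)\le Ch\sqrt\lambda$.*

So a longer window reduces the variance of $\nu^\top Y$, yet eventually lengthens the best exact interval in the worst case. The cause is the combination of decay with the constraint $v\ge0$ in (2). No jump is fitted between two negative observations. Decreasing $\phi$ quickly makes $y_{\tau+1}$ negative, but raises $y_\tau$ only at a rate of order $\gamma^{2h}$. Hence $\mathcal S$ can have an exponentially long gap, and the expected length of an exact interval grows with the logarithm of that gap.

## 5. Discussion

### 5.1 Worst-case and pointwise comparisons

Proposition 2 does not exclude gains at particular spike trains or at moderate $\lambda/\sigma^2$, such as those found by Carrington and Fearnhead (2023). The example behind Proposition 4(ii) has a very large second spike inside the window. That bound concerns the mean length, which is sensitive to rare long intervals.

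### 5.2 Other regimes and other detectors

Our limits are not claimed to be uniform as $\gamma\to1$, and we do not treat data-dependent $\lambda$. The lower bounds apply to the selection event $\mathcal E$. Randomizing the detector changes that event and can bound the length of exact intervals (Kivaranovic and Leeb, 2024).

## Appendix

### A.1 Preliminaries

Rescale so that $\sigma=1$, and put $a=\sqrt{2\lambda}\ge1$. Write

$$u=\nu/\|\nu\|,\qquad X=u^\top y,\qquad\mu=u^\top c,\qquad \hat\mu_\alpha=\hat\theta_\alpha/\|\nu\|,$$

so that $\theta/\theta_*=\mu/a$. A *line* is parallel to $u$ and is parametrized by $X$; we express $\mathcal S$ in this coordinate. Define the vector $e$ by $e^\top y=\Delta_\tau y$.

Call $t$ *interior* if $0<|t-\tau|<h$. Let $R$ be the distance from $y$ to the subspace of vectors with no interior jump. Then $R$ is constant on lines, and

$$|\Delta_ty|\le\sqrt2R\ \text{ for interior }t,\qquad|\Delta_\tau y-\nu^\top y|\le\sqrt2R. \tag{4}$$

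A *fit* is a vector $v\ge0$, and its *segments* are its maximal blocks without jumps. An optimal fit equals $(\bar y_J)_+\,g$ on each segment $J$.

Let $Q_0(y)$ be the minimum of (2) over fits with no jump at $\tau$. Let $Q_1(y)$ be $\lambda$ plus the optimal values for $y_{1:\tau}$ and $y_{(\tau+1):T}$. Put $D=Q_0-Q_1$. Then $D\ge-\lambda$, and $\tau\in\mathcal M(y)$ exactly when $D(y)\ge0$.

Constants $k,C>0$ may change from line to line. They depend on $\gamma$ and $\alpha$, and in A.2–A.4 also on $h$ and $\rho$. We use repeatedly that the standard normal hazard at $x$ lies between $x$ and $x_++1$.

**Lemma 1.** *Let $v$ be optimal for $y$, and put $\kappa=(1-\gamma^2)^{3/2}/8$.*

*(a) $|v_t-(y_t)_+|\le\sqrt2a$. Hence $|\Delta_t(y_+)|>3a$ forces a jump at $t$.*

*(b) If $\Delta_tv>0$, then $\gamma y_t\le(\gamma v_t+v_{t+1})/2\le y_{t+1}$. Both inequalities reverse if $\Delta_tv<0$.*

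*(c) If $\Delta_tv\ne0$ and $v_{t+1}>0$, then $|\Delta_tv|\ge a\sqrt{1-\gamma^2}$ and $|\Delta_ty|\ge\kappa a$.*

*(d) If $v'$ is optimal for $y'$, then $(y-y')^\top(v-v')\ge0$. If $D(y)\ge0\ge D(y')$, then*

$$D(y)\le\sum_t|y_t-y'_t|\,(3a+|y_t-y_t'|).$$

*(e) If $\Delta_\tau v\ne0$, then $D(y+se)\ge D(y)+s\Delta_\tau v$ for every real $s$.*

*Proof.* (a) Replacing $v_t$ by $(y_t)_+$ saves at least $\{v_t-(y_t)_+\}^2/2$ and adds at most two jumps.

(b) Moving the jump one step in either direction does not increase the number of jumps.

(c) The segment after $t$ is an unconstrained least squares fit. Changing its level to remove the jump costs at most $(\Delta_tv)^2/\{2(1-\gamma^2)\}$ and saves $\lambda$. This gives the first bound.

For the second, let $d=|\Delta_tv|/\gamma$. By (b), extending that segment back to time $t$ costs at most $d|\Delta_ty|/\gamma$. Now move the extended segment a fraction $\beta$ of the way to the earlier level. This is feasible, and it changes the cost by at most $-\beta d^2/2+\beta^2d^2/\{2(1-\gamma^2)\}$. With $\beta=(1-\gamma^2)/2$, optimality gives $|\Delta_ty|\ge(1-\gamma^2)|\Delta_tv|/8$.

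(d) Optimality of the two fits gives $0\le Q(v';y)-Q(v;y)\le(y-y')^\top(v-v')$. For the second claim, choose $v$ with a jump at $\tau$ and $v'$ without one, and apply (a).

(e) Expand the squares, noting that fits with no jump at $\tau$ are orthogonal to $e$. ∎

**Lemma 2.** *For every $c\in\mathcal K$, $\mathbb P_c(\mathcal E)\ge\bar\Phi(3a)/4$.*

*Proof.* The events $\epsilon_{\tau+1}>3a$, $\epsilon_\tau\le0$ and $\sum_{t\ne\tau,\tau+1}\nu_t\epsilon_t\ge0$ are independent. Together they imply $\Delta_\tau(Y_+)>3a$ and $\nu^\top Y>0$. ∎

### A.2 Proof of Proposition 1

Let $H=\min(\tau,\lceil\log a\rceil)$, which tends to infinity. Let $U=\{t\le T:\tau-H<t\le\tau+H\}$, and write $\|\cdot\|_U$ for the norm restricted to $U$. Put $C_0=4/\sqrt{1-\gamma^2}$. Call $y$ *tame* if

$$\|y-c\|_U\le C_0a\qquad\text{and}\qquad|y_t-c_t|\le C_0a+|t-\tau|\ \text{ for }t\notin U.$$

Since $C_0>3$, Gaussian tail bounds and Lemma 2 show that $Y$ is tame with probability tending to one, even given $\mathcal E$. All $o(\cdot)$ terms below are uniform in $c$, $T$ and tame $y$.

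**Lemma 3.** *Fix $\eta>0$. Let $c\in\mathcal K_h$, let $y$ be tame, and suppose that $0<q\le C_0^2a^2$ and $D(y)+q\ge\eta a^2$. Put*

$$s_0=\max\{(X^2+R^2+2q)^{1/2},\ \kappa a/2\}-X.$$

*Then*

$$\mathbb P_c(\mathcal E\mid Y=y\text{ off }U)\ge\exp\{-\tfrac12\|y-c\|_U^2-q+\mu s_0-o(a^2)\}.$$

*Proof.* **Step 1: a family of modified traces.** For $w\ge0$, define

$$m_A=\max_n\big(\bar y_{A_n}-w/W_{A_n}\big),\qquad m_B=\min_n\big(\bar y_{B_n}+w/W_{B_n}\big),$$

where $n\ge h$ ranges over blocks contained in $U$. Let $A$ and $B$ be extremal blocks. Let $y^w$ equal $m_Ag$ on $A$, $m_Bg$ on $B$, and $y$ elsewhere. Put $\psi(w)=(\|y^w\|^2-\|y\|^2)/2$ and $s=w\|\nu\|$.

While the blocks stay fixed, $\psi$ is a strictly convex quadratic. Comparison with $n=h$ gives

$$\psi'(w)=m_B-m_A\le\|\nu\|(X+s). \tag{5}$$

The extremal blocks grow with $w$. When one grows, the new $y^w$ is an orthogonal projection of the old one, so $\psi$ can only jump down. Also $\psi(0)=-\|y-y^0\|^2/2\le-R^2/2$. Integrating (5),

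$$2\psi(w)\le(X+s)^2-X^2-R^2. \tag{6}$$

**Step 2: distance from $c$.** Let $r=y^w-y-we$, which is supported on $A\cup B$. By extremality, $\sum_{A_n}g_tr_t\ge0$ for $h\le n\le|A|$, and $\sum_{B_n}g_tr_t\le0$ for $h\le n\le|B|$. The sums over $A$ and over $B$ vanish.

Since $c\in\mathcal K_h$, the sequence $c/g$ on $A$ is a constant plus a nonnegative combination of the indicators of these $A_n$. On $B$ it is a constant minus such a combination for the $B_n$. Hence $c^\top r\ge0$, that is, $c^\top(y^w-y)\ge w\Delta_\tau c=\mu s$. It follows that

$$\|y^w-c\|_U^2\le\|y-c\|_U^2+2\psi(w)-2\mu s. \tag{7}$$

Moreover, $w=\sum_Bg_t(y^w_t-y_t)\le C\|y^w-y\|$. So (7) shows that $\psi(w)\to\infty$ as $w\to\infty$.

Stop at the first $w$ at which $\psi$ reaches $q$, using the earlier blocks if they change there. Call the resulting trace $y'$. Then $w\le Ca$ by (7). The current quadratic piece started below $q$, so

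$$\Delta_\tau y'=\nu^\top y'=m_B-m_A>0.$$

**Step 3: $Q_1(y')\le Q_1(y)+o(a^2)$.** Take a fit attaining $Q_1(y)$. Project both this fit and $y$ onto multiples of $g$ on $A$, and likewise on $B$. The squared error does not increase. Neither does the number of jumps on either side of $\tau$: if the fit changes on a block, it loses at least one jump there and gains at most one at the outer end.

Keep the resulting segmentation. Let $A_n\supseteq A$ and $B_{n'}\supseteq B$ be its segments next to $\tau$. For $0\le x\le w$, lower the projected data's level on $A$ by $x/W_A$, raise it on $B$ by $x/W_B$, and refit the levels. The cost $f(x)$ is a constant plus half a squared distance to a convex cone. It is therefore convex and differentiable, and

$$Q_1(y')\le f(w)\le Q_1(y)+wf'(w),\qquad f'(w)=\{(\bar y'_{A_n})_+-m_A\}+\{m_B-(\bar y'_{B_{n'}})_+\}.$$

It suffices to bound each brace above by $o(a)$.

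On the left, $\bar y'_{A_n}\le m_A$ if $n\le H$. For every $i\ge H$, tameness gives

$$\bar y_{A_i}-w/W_{A_i}=\bar c_{A_i}+O\{(a+i)\gamma^i\}=\bar c_{A_i}+o(a).$$

Thus $m_A\ge\bar c_{A_H}-o(a)$. Since $0\le\bar c_{A_i}\le\bar c_{A_H}$ for $i\ge H$, the first brace is at most $o(a)$ for every $n$.

On the right, $\bar y'_{B_{n'}}\ge m_B$ if $n'\le H$. If $n'>H$, then $\bar c_{B_{n'}}\ge\bar c_{B_H}$. The levels of $y'-c$ on $B_{n'}$ and on $B_H$ differ by $O\{(a+H)\gamma^H\}=o(a)$. This bounds the second brace.

**Step 4: $y'$ is selected.** Some optimal fit $v$ for $y'$ has no jump inside $A$ or inside $B$. Indeed, on $A$ we may replace $v/g$ by whichever of its values there is closest to $m_A$. This adds neither error nor jumps, and the same applies on $B$.

If this $v$ had no jump at $\tau$, it would be a multiple of $g$ on $A\cup B$, so that $v^\top y'=v^\top y$. Then

$$Q(v;y')=Q(v;y)+q\ge Q_1(y)+\eta a^2>Q_1(y')$$

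for large $a$ and $\tau$, contradicting optimality. So $v$ jumps at $\tau$. By Lemma 1(b) the jump is upward, and by Lemma 1(c), $m_B-m_A\ge\kappa a$. Together with (5) and (6), this gives $s\ge s_0$.

**Step 5: a neighborhood is selected.** Put $y^*=y'+\sqrt a\,e$. Lemma 1(c) and (e) give $D(y^*)\ge ka^{3/2}$, and $\nu^\top y^*\ge k\sqrt a$. By Lemma 1(d), for large $a$ every vector that differs from $y^*$ only on $U$, and by at most one in each coordinate, lies in $\mathcal E$.

By symmetry of this cube, its conditional probability is at least $(2/3)^{2H}\exp(-\|y^*-c\|_U^2/2)$. Since $\|y^*-c\|_U^2=\|y'-c\|_U^2+o(a^2)$, the claim follows from (7). ∎

We now prove Proposition 1. If $\mu>C_0a$, then $\Delta_\tau c>4a$, so $\mathbb P_c(\mathcal E)\to1$ by Lemma 1(a).

Otherwise, condition on tame values of $Y$ off $U$, and set $y=c-\mu u$ on $U$. Then $X=R=0$. Put $b=\max(a,\mu)$ and $q=b^2/2+\eta a^2$, with $0<\eta<1$. Since $D\ge-a^2/2$, Lemma 3 applies, and $s_0\ge b$. The exponent is at least

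$$-\tfrac12(b-\mu)^2-\eta a^2-o(a^2).$$

Integrate over the values off $U$, and let $\eta\downarrow0$. ∎

Comparing Proposition 1 with the normal tail of $X-\mu$ gives, for each $\varepsilon>0$ and uniformly on $\mathcal K_h$,

$$\mathbb P_c\{|X-\mu|\le(a-\mu)_++\varepsilon a\mid\mathcal E\}\to1. \tag{8}$$

### A.3 Proof of Proposition 2

**No test does better.** We may assume $\rho<1$. Let $c^0$ equal $0$ before the window $A_h\cup B_h$, $Zg$ on it, and $2Zg$ after it. Let $c^1=c^0+\rho au$. Take $Z=Ca$ with $C$ large, so that both vectors lie in $\mathcal K_h$.

Under either mean, outside an event of probability $e^{-a^2}$, Lemma 1(a) forces a jump wherever the window borders the rest of the trace. It also forces positive fitted values inside the window. Selection then depends only on the window.

Relative to no jump in the window, a single jump at $\tau$ reduces the squared-error term by $X^2/2$. No segmentation reduces it by more than $(X^2+R^2)/2$. There are two consequences.

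- If $X>a$ and $\sqrt2R<\kappa a$, then $\mathcal E$ occurs. Some jump must be fitted, and interior jumps are excluded by (4) and Lemma 1(c).
- If $\mathcal E$ occurs and $X<a$, then at least two jumps are fitted in the window, so $X^2+R^2\ge2a^2$.

Here $X\sim\mathcal N(\mu,1)$ and $R^2\sim\chi^2_{2h-2}$ are independent, with $\mu\in\{0,\rho a\}$. The event $X^2+R^2\ge2a^2$ has probability at most $\exp\{-(\sqrt2a-\mu)^2/2+o(a^2)\}$. So the symmetric difference of $\mathcal E$ and $\{X>a\}$ has probability $o\{\bar\Phi(a-\mu)\}$.

Under both means, the laws given $\mathcal E$ and given $X>a$ therefore differ by $o(1)$ in total variation. Given $X>a$, the Neyman–Pearson test of level $\alpha+o(1)$ rejects above $x_\alpha=a+\{\log(1/\alpha)+o(1)\}/a$. Its power is

$$\bar\Phi(x_\alpha-\rho a)/\bar\Phi(a-\rho a)\to\alpha^{1-\rho}.$$

**The CJW test attains the bound.** This follows from the next three lemmas.

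**Lemma 4.** *For each $\varepsilon>0$, uniformly over $c\in\mathcal K_h$ with $\mu\ge\rho a$,*

$$\mathbb P_c(R>\varepsilon a\ \text{ or }\ X<\kappa a/4\mid\mathcal E)\to0 .$$

*Proof.* If $\mu>C_0a$, then $\mathbb P_c(\mathcal E)\to1$ and the claim is immediate. Otherwise, fix tame values off $U$. Call $y$ *bad* if it has these values, is tame, lies in $\mathcal E$, and satisfies $R>\varepsilon a$ or $X<\kappa a/4$. Suppose bad points exist, and let $d\le C_0a$ be the infimum of $\|y-c\|_U$ over them. A chi-squared tail bound shows that their conditional probability is at most $\exp\{-d^2/2+o(a^2)\}$.

A bad point has $D(y)\ge0$ and $0<X\le2C_0a$. Hence $s_0\ge\varepsilon'a$ in Lemma 3, for some $\varepsilon'>0$ that does not depend on $q$. Take $\eta=\rho\varepsilon'/2$ and $q=\eta a^2$, decreasing $\varepsilon'$ if necessary so that $\eta<1$. The conditional probability of $\mathcal E$ is then at least $\exp\{-d^2/2+\eta a^2-o(a^2)\}$.

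The ratio of the two bounds tends to zero uniformly. Integrate over the values off $U$. ∎

**Lemma 5.** *There is $\varepsilon_0>0$ such that, on every line with $R\le\varepsilon_0a$, the set $\mathcal S\cap[\kappa a/4,\infty)$ is a half-line $[L,\infty)$.*

*Proof.* The set is closed, and it contains all large $X$ by Lemma 1(a). Take a point $y$ in it, and an optimal fit $v$ that jumps at $\tau$. For small $\varepsilon_0$, (4) gives $\Delta_\tau y>0$, so this jump is upward.

We claim that $v$ has no interior jump. Otherwise, a segment $J$ next to $\tau$ is a proper subset of one half of the window. Let $t$ be the point of that half bordering $J$. Let $\ell$ and $\ell'$ be the values of $v/g$ on $J$ and at $t$.

By Lemma 1(b), $y_t/g_t$ is at least as close to $\ell'$ as to $\ell$. Also $|\bar y_J-y_t/g_t|\le CR$, and $|\ell-\ell'|\le Ca$ by Lemma 1(a). Giving $J$ the level $\ell'$ therefore removes a jump at a cost of at most $CaR$. This is less than $\lambda$ for small $\varepsilon_0$, which proves the claim.

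Hence $\nu^\top v>0$. By Lemma 1(d), any optimal fit $v'$ for $y+su$, $s>0$, also has $\nu^\top v'>0$. It must therefore jump upward at some $t$ with $|t-\tau|<h$. By (4) and Lemma 1(c), $t=\tau$. ∎

**Lemma 6.** *For each fixed $\alpha\in(0,1)$, uniformly over $c\in\mathcal K_h$ with $\mu\ge\rho a$,*

$$\mathbb P_c(\hat\mu_\alpha\ge\mu-\rho a\mid\mathcal E)\ge\alpha^{(1-\rho)_+}-o(1).$$

*Proof.* Fix $\varepsilon>0$, and put $\mu_0=\mu-\rho a$ and $b=\{(1-\rho)_++\varepsilon\}a$. By (8) and Lemmas 4 and 5, with conditional probability tending to one the line has $R\le\varepsilon_0a$ and $L\le\mu+b$, and $X\ge L$.

Given such a line and $X\ge L$, the law of $X$ is $\mathcal N(\mu,1)$ truncated to $[L,\infty)$. We have $\hat\mu_\alpha\ge\mu_0$ whenever

$$\bar\Phi(X-\mu_0)/\bar\Phi(L-\mu_0)\le\alpha .$$

If $L-\mu_0\le\rho a/2$, this has probability tending to one. Otherwise, by the lower hazard bound, it holds when $X-L\ge\log(1/\alpha)/(L-\mu_0)$. By the upper hazard bound, that event has probability at least

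$$\alpha^{\{(L-\mu)_++2\}/(L-\mu_0)}\ge\alpha^{\,b/(b+\rho a)+o(1)}.$$

Let $\varepsilon\downarrow0$. ∎

The event in Lemma 6 implies $\hat\mu_\alpha\ge0$, which is rejection by the CJW test. This completes the proof of Proposition 2. ∎

### A.4 Proof of Proposition 3

Let $\rho_*=1-\log(1-\alpha)/\log\alpha$. Then $\alpha^{1-\rho_*}=1-\alpha$, and $1/2<\rho_*<1$ because $\alpha\le1/3$.

Suppose a valid interval has width less than $\rho\theta_*$. Rejecting when it excludes zero is a level-$\alpha$ selective test, with power at least $1-\alpha$ whenever $c\in\mathcal K_h$ and $\theta\ge\rho\theta_*$. For $\rho<\rho_*$, this eventually contradicts Proposition 2.

Conversely, fix $\rho\in(\rho_*,1)$ and $\varepsilon>0$. Choose $\beta<\alpha$ with $\beta^{1-\rho}>1-\alpha$. Put $m=\min\{(\hat\mu_\beta)_+,(1-\rho)a\}$, and report for $\mu$ the interval

$$I=\begin{cases}[X-\varepsilon a,\ X+\varepsilon a],&X>(1+\varepsilon)a,\\ [m,\ m+(\rho+2\varepsilon)a],&X\le(1+\varepsilon)a.\end{cases}$$

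Work on the event in (8). In the first case $\mu>a$, and $I$ covers $\mu$. In the second case $\mu\le(1+2\varepsilon)a$, and there are two possibilities.

- If $\mu\le\rho a$, a miss requires $\hat\mu_\beta>\mu$. This has conditional probability $\beta$.
- If $\mu>\rho a$, then $\mu>m$, and a miss requires $\hat\mu_\beta<\mu-\rho a$. By Lemma 6, this has conditional probability at most $1-\beta^{1-\rho}+o(1)$.

Both limits are strictly below $\alpha$, so $I$ is valid for all large $a$ and $\tau$. Let $\rho\downarrow\rho_*$ and $\varepsilon\downarrow0$. ∎

### A.5 Proof of Proposition 4

Constants now depend only on $\gamma$ and $\alpha$. From the definition of $\nu$,

$$u_{\tau+1}\ge k,\qquad k\gamma^{2h}\le-u_\tau\le C\gamma^{2h},\qquad\sum_{t\le\tau}|u_t|\le C\gamma^h,\qquad\sum_t|u_t|\le C. \tag{9}$$

**Part (i).** Put $x=\{9a^2+2\log(8/\alpha)\}^{1/2}$. Then $2\bar\Phi(x)\le\alpha\bar\Phi(3a)/4\le\alpha\,\mathbb P_c(\mathcal E)$ by Lemma 2, which proves validity. A minimum selection probability plays a similar role in Proposition 1 of Kivaranovic and Leeb (2021).

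**Part (ii).** As in Hoff and Tokdar (2025), we combine completeness with the identity of Pratt (1961).

For each $\mu'>0$, the set $\{c\in\mathcal K:u^\top c=\mu'\}$ has nonempty interior in its hyperplane. Thus $\Pi_\nu^\perp Y$ is complete for this family, and an exact interval has conditional coverage $1-\alpha$ at $\mu'$ on almost every line. So it suffices to treat intervals with coverage at least $2/3$ on almost every line. The hypothesis on $h$ reads $h\ge2h_0\log(2a)$, and we take $h_0$ large.

*The spike train.* Let $c_t=0$ for $t\le\tau$, let $c_{\tau+1}=a/2$, and let $c_t=Zg_t$ thereafter. Choose $Z$ so large that a jump at $\tau+1$ is forced at all points considered below, and that all values of $X$ and $\mu'$ considered are positive. Selection is then decided by the shortened series $y_{1:(\tau+1)}$. Write $x=y_{\tau+1}$.

If an optimal fit $v$ for this series jumps at $\tau$, then $|x-\gamma v_\tau|\ge a$. Also $\gamma v_\tau=(\bar y_{A_n})_+$ for some $n$. So selection requires $x\ge a$, or $x\le0$, or $\max_n\bar\epsilon_{A_n}\ge a$. Since $\operatorname{var}(\bar\epsilon_{A_n})\le\gamma^{2n}$, for large $Z$ we have

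$$\mathbb P_c(\mathcal E)\le C\bar\Phi(a/2).$$

For a large constant $n_0$, let $\mathcal B$ be the event that:

- $\epsilon_{\tau-i}\in[-3,-2]$ for $0\le i<n_0$, and $|\epsilon_{\tau-i}|\le i$ for $i\ge n_0$;
- $a\le x\le a+1/a$;
- $|\epsilon_{\tau+2}|\le2$ and $|\sum_{t\ge\tau+2}u_t\epsilon_t|\le2$.

By independence, $\mathbb P_c(\mathcal B)\ge k\bar\Phi(a/2)\ge k\,\mathbb P_c(\mathcal E)$.

*The set $\mathcal S$.* Consider a line through a point of $\mathcal B$ with coordinate $X_0$. Then $|X_0-\mu|\le Ca$. We claim that for some $L$,

$$|L-X_0|\le C/a,\qquad\mathcal S\cap(L-k\gamma^{-2h},\infty)=[L,\infty). \tag{10}$$

First, (9) gives $y_\tau<0$ whenever $X>X_0-k\gamma^{-2h}$. In this range Lemma 1(b) excludes a downward jump at $\tau$. Selection therefore requires $x\ge a$, and so $X\ge X_0-C/a$.

Second, within $C/a$ of $X_0$ the coordinates up to $\tau$ move by at most one, so $|y_{\tau-i}|\le i+4$. Suppose $x>a$ at such a point, and an optimal fit has no jump at $\tau$. Let $A_n\cup B_1$ be its last segment. The level of that segment is positive, since otherwise adding a jump at $\tau$ would gain $x^2/2>\lambda$. By Lemma 1(c), either $n=\tau\ge h$ or $2n+8\ge\kappa a$.

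Splitting the segment at $\tau$ gains at least $\{x-(\bar y_{A_n})_+\}^2/\{2(1+W_{A_n}^{-1})\}$. Optimality then gives

$$x\le a+C(n+a)\gamma^n\le a+C/a.$$

So the line contains a selected point within $C/a$ of $X_0$.

Third, selection persists as $X$ increases. Increasing $X$ does not raise any coordinate up to $\tau$, so $\max_n\bar y_{A_n}\le1/8$ for all $X\ge X_0-C/a$, provided $n_0$ is large. Let $v$ be optimal, with a jump at $\tau$, at a selected point $y$ in this range. Then $v_{\tau+1}=x\ge a$.

Suppose $v'$ is optimal at $y+su$, with $0<s\le1/4$, and has no jump at $\tau$. Then $v'_{\tau+1}\le(x+s)/2+1/8\le x-a/4$. By Lemma 1(a) and (9),

$$\sum_{t\le\tau+1}u_t(v'_t-v_t)\le-ka+Ca\gamma^h<0.$$

This contradicts Lemma 1(d) for the shortened series. Iterating in $s$ proves (10).

*The expected length.* Let $\mu'=\mu-r$, where $C_1a\le r\le\gamma^{-h}$ and $C_1$ is large. On a line satisfying (10), we have $r/2\le L-\mu'\le2r$. Under the truncated normal law with mean $\mu'$, the mass below $L$ and the mass above $L+1/a$ are each at most $1/6$. The density between these points is at most $3r$.

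Hence the values $X\in[L,L+1/a]$ at which $I$ covers $\mu'$ have Lebesgue measure at least $1/(9r)$. For a randomized interval, read this measure as an average over the randomization.

The line meets $\mathcal B$ only within $C/a$ of $L$, and on that neighborhood the $\mathcal N(\mu,1)$ density varies by a bounded factor. Integrating over lines gives

$$\mathbb P_c(\mu'\in I,\ \mathcal E)\ge k(a/r)\,\mathbb P_c(\mathcal B)\ge k(a/r)\,\mathbb P_c(\mathcal E).$$

By Fubini's theorem, the conditional expected length is at least

$$\int_{C_1a}^{\gamma^{-h}}\frac{ka}{r}\,dr\ge kah.$$

**Part (iii).** Let $[\mu_L,\mu_U]$ be the CJW interval for $\mu$. Put $N=a+\sum_t\gamma^{|t-\tau|}|\epsilon_t|$. Gaussian concentration and Lemma 2 give

$$p_m:=\mathbb P_c\{N\ge(m-1)a\mid\mathcal E\}\le Ce^{-km^2},\qquad m=1,2,\dots.$$

By Lemma 1(a) and (9), $\mathcal S\supseteq[X+CN,\infty)$. Hence $\mu_U\le X+CN$, and the part of the interval above $X$ has conditional mean length at most $Ca$.

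The part below $X$ has length at most $X-(\mu_L)_+$ when this is positive. We may assume $X>1$. Let $d\le1$ be maximal with $[X-d,X]\subseteq\mathcal S$. We claim that

$$X-(\mu_L)_+\le C\min(1/d,\ N\gamma^{-2h}). \tag{11}$$

At the mean $X-d-\log(2/\alpha)/d$, the lower hazard bound shows that the truncated mass above $X$ is at most $\alpha/2$. This gives the first bound, and also the second when $d=1$.

If $d<1$, a point within distance one is unselected, so $|\Delta_\tau(y_+)|\le3a+2$. Lemma 1(a) and (9) then give $\mathcal S\supseteq(-\infty,X-G]$ with $G=CN\gamma^{-2h}$. Fix a large constant $b$. Either $X\le G+2b$, or the truncation set contains the interval of radius $b$ around $X-G-b$. In the latter case $\mu_L\ge X-G-b$. This proves (11).

It remains to show that $d$ is rarely small. For $0<\delta<1$, let

$$\mathcal B_m=\mathcal E\cap\{X>1,\ d<\delta,\ ma\le N<(m+1)a\}.$$

On this set, $0\le D\le Ca\delta$ by Lemma 1(d). An optimal fit that jumps at $\tau$ has $|\Delta_\tau v|\ge ka/m$. If $v_{\tau+1}>0$, this is Lemma 1(c). If $v_{\tau+1}=0$, it holds because removing the jump costs at most $C(\Delta_\tau v)^2+CN|\Delta_\tau v|$, which must be at least $\lambda$.

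Split $\mathcal B_m$ by the sign of this jump. Translate each part in the corresponding direction $\pm e$ by the multiples of $C_2m\delta$ that lie in $[0,1/(2ma)]$. For large $C_2$, Lemma 1(e) shows that the translates of each part are disjoint. They lie in $\mathcal E\cap\{N\ge(m-1)a\}$, and each translation changes the Gaussian density by a bounded factor. Therefore

$$\mathbb P_c(\mathcal B_m\mid\mathcal E)\le Cm^2a\delta\,p_m.$$

Integrating this tail bound in (11), the conditional mean length below $X$ is at most

$$C\sum_{m\ge1}p_m\{a+m^2a\log(2m\gamma^{-2h})\}\le Cah.\qquad∎$$
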